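# CARVING A HYPOTHESIS SPACE INTO STAGES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Langford's Staged Learning model replaces the choice of a hypothesis by a sequence of choices in a hierarchy of hypothesis spaces. Given a hypothesis space, how easy can these choices be made by designing the hierarchy well? For a space of VC dimension $n$ and a hierarchy of depth $D$, dividing the entropy evenly suggests about $n/D$ samples per stage. We show that this is only one of several possible laws. The optimum is $\Theta(\lceil n/D\rceil)$ for single features. It is $\Theta(n^{1/D})$ for lookup tables, and no Boolean space does better. Bounded convex Lipschitz problems on $n$-dimensional norm balls also achieve $n^{1/D}$. For halfspaces the optimum is $\Theta(n)$ at every depth: in any finite depth hierarchy of sets of halfspaces, some stage needs, up to a constant, as many tasks as unstaged learning needs examples. The lower bounds hold for all algorithms, even with unlimited data from each task.

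## 1. Introduction

In Staged Learning [10], hypotheses are grouped into spaces, spaces into families of spaces, and so on. Examples, tasks, and groups of tasks form a parallel hierarchy. Each stage uses the data at its level to narrow the set of available hypotheses. Baxter's Learning to Learn model [5] is the case of two stages.

The bounds in these models, and in recent distribution-free work [1, 2], take the hierarchy of hypotheses as given. Yet someone has to build it. Langford suggests splitting a large space into smaller ones, or freezing the weights of a network a few at a time, and he describes the stages as gradually removing the entropy of the final choice.

We ask how much such a division can achieve. Can every hypothesis space be carved so that each stage is much easier than the original problem? Can a carving do better than dividing the entropy? To our knowledge these questions have not been studied. The answers are no and yes, respectively.

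### 1.1. An example: A table of bits.

Suppose a hypothesis is a table of $n$ bits, one for each possible input. If each stage freezes $n/D$ entries, it needs about $n/D$ samples.

Instead, let the top stage choose a whole provisional table. Let the next stage edit any $n^{(D-1)/D}$ entries, the next any $n^{(D-2)/D}$ entries, and so on. The top stage now has $2^n$ options. Nevertheless it needs only about $n^{1/D}$ samples, because the freedom left to later stages smooths its loss. The cost of each stage turns out to be the ratio of two successive budgets.

### 1.2. Main results.

Let $m_D(H,\epsilon)$ be the number of samples per stage needed for regret $\epsilon$ under the best depth $D$ carving of $H$. Section 2 gives the definition. We prove the following.

1. Every Boolean space of VC dimension $n$ has $m_D(H,\epsilon)\ge n^{1/D}/256$ for $\epsilon\le 1/16$.
2. Bounded convex Lipschitz losses on an $n$-dimensional norm ball have $m_D(H,\epsilon)\le\lceil n^{1/D}/\epsilon^2\rceil$. For fixed $D$ and $\epsilon$, $O(n)$ labeled examples in total suffice for the top choice.
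3. Three standard spaces of VC dimension $n$ obey three different laws.

| hypothesis space | $m_D(H,\epsilon)$ |
|---|---|
| all tables of $n$ bits | $\Theta(n^{1/D})$ |
| one feature out of $2^n$ | $\Theta(\lceil n/D\rceil)$ |
| halfspaces in $\mathbb R^n$ | $\Theta(n)$ |

Here $\epsilon$ is a small constant, and the hidden constants depend on neither $n$ nor $D$. The last row is the main result. For it we also obtain the exact dependence on accuracy, $\Theta(n/\epsilon^2)$.

### 1.3. Paper organization.

Section 2 defines carvings and proves the universal lower bound. Section 3 treats spaces for which staging helps, and section 4 treats halfspaces. Section 5 applies the results to weight freezing. Section 6 discusses limitations. The appendices list the notation and prove two lemmas from section 4.

## 2. Preliminaries

### 2.1. Carvings.

Let $H$ be a hypothesis space with loss $l(h,z)\in[0,1]$. Boolean spaces use the zero-one loss. A *task* $P$ is a distribution on examples, and $\mathrm{err}_P(h)=\mathbf E_{z\sim P}\,l(h,z)$.

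A *carving* of $H$ of depth $D$ is a rooted tree with all leaves at distance $D$ from the root. The leaves are labeled by elements of $H$, and every element is used at least once. Leaves have level $0$ and the root has level $D$. We regard a node as the set of hypotheses below it. A node may have infinitely many children, and the children may overlap.

A level $0$ *source* is an example and a level $1$ source is a task. For $d\ge2$, a level $d$ source is a finitely supported distribution on level $d-1$ sources. Finite support spares us any measurability assumption on the carving. No bound depends on the size of the support.

The loss of a level $d$ node $N$ on a level $d$ source $R$ is given by $V_0=l$ and
$$V_d(N,R)=\inf_{B\text{ a child of }N}\ \mathbf E_{R'\sim R}\,V_{d-1}(B,R').$$
This is the population version of the recursive loss in [10], with minimization at each level.

An algorithm at $N$ receives $m$ independent draws from $R$, each described exactly. It may randomize, and it returns a child $\hat B$. Its *regret* is the expectation of
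$$\mathbf E_{R'\sim R}V_{d-1}(\hat B,R')-V_d(N,R).$$
The node is *$(m,\epsilon)$-learnable* if some algorithm has regret at most $\epsilon$ for every $R$. Define $m_D(H,\epsilon)$ as the least $m\ge1$ for which some depth $D$ carving has all its internal nodes $(m,\epsilon)$-learnable.

Thus $m$ counts examples at level 1, tasks at level 2, and groups of tasks at level 3, with unlimited data below. A carving can postpone its whole choice to level 1. So for a permissible Boolean space of VC dimension $n$, the usual agnostic bound [4] gives
$$m_D(H,\epsilon)=O(n/\epsilon^2). \tag{1}$$

### 2.2. Mapping a stage onto two levels.

For a set of hypotheses $B$ and a finitely supported distribution $Q$ on tasks, let $e(B,Q)=\mathbf E_{P\sim Q}\inf_{h\in B}\mathrm{err}_P(h)$.

**Lemma 1.** *If $N$ is $(m,\epsilon)$-learnable, there is an algorithm which, given $m$ tasks drawn from any $Q$, returns a child $\hat B$ with $\mathbf E\,e(\hat B,Q)\le\inf_B e(B,Q)+\epsilon$. The infimum is over the children of $N$.*

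*Proof.* At level $d\ge2$, turn each task $P$ into a level $d-1$ source by repeatedly taking point masses. The loss of $B$ on this source is $\inf_{h\in B}\mathrm{err}_P(h)$. At level 1, draw one example from each task. These are independent examples from the mixture of the tasks, and $e(\{h\},Q)$ is the error of $h$ on that mixture. □

All of our lower bounds are proved against the algorithm of Lemma 1.

### 2.3. The root bound.

In this subsection, hypotheses take values in $[0,1]$, labels lie in $\{0,1\}$, and the loss is $|h(x)-y|$. This includes the Boolean case. For a finite set of inputs $T$, let $\mu(N,T)$ be the expectation, over a uniformly random labeling of $T$, of the infimum over $h\in N$ of the average loss on $T$.

**Lemma 2.** *Let $N$ be $(m,\epsilon)$-learnable, and split $T$ into equal blocks $T_1,\dots,T_J$. Then, with $B$ ranging over the children of $N$,*
$$\inf_{B,j}\mu(B,T_j)\le\mu(N,T)+\epsilon+m/J.$$

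*Proof.* Label $T$ at random. Let $Q$ pick a uniform block and present the uniform distribution on its labeled points. Every $h\in N$ lies in a child, so the algorithm's expected loss is at most $\mu(N,T)+\epsilon$.

Condition on the sampled blocks, their labels, and the output. At least $J-m$ blocks still have uniformly random labels. So the expected loss is at least $1-m/J$ times the infimum in the statement. That infimum is at most 1, and the claim follows. □

**Theorem 1.** *If $H$ is Boolean with VC dimension $n$ and $\epsilon\le1/16$, then $m_D(H,\epsilon)\ge n^{1/D}/256$.*

*Proof.* Let $v(N)=\max(1,\mathrm{VC}(N))$. It suffices to show that an $(m,\epsilon)$-learnable node has a child with $v(B)\ge v(N)/(256m)$, since $v=1$ at the leaves.

Put $J=16m$ and $t=\lfloor v(N)/J\rfloor$. If $t=0$, any child works. Otherwise apply Lemma 2 to a shattered set of size $Jt$. Some child $B$ and block $T_j$ have $\mu(B,T_j)\le1/8$.

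Suppose $B$ realizes $\Pi$ labelings of $T_j$. Hoeffding's maximal inequality gives $\mu(B,T_j)\ge\frac12-\sqrt{\ln\Pi/(2t)}$, so $\ln\Pi\ge9t/32$. If $\mathrm{VC}(B)\le t/16$, Sauer's lemma would give $\ln\Pi\le\frac t{16}\ln(16e)<9t/32$. Hence $\mathrm{VC}(B)\ge(t+1)/16>v(N)/(16J)$. □

## 3. Spaces Which Can Be Staged

### 3.1. Model.

Suppose the hypotheses are the points of a set $K\subset\mathbb R^n$. Fix a norm and radii $r_1,\dots,r_D$. In the *ball carving*, each node has a center in $K$. A level $d$ node with center $g$ has one child for each center $g'\in K$ with $\|g'-g\|\le r_d$. A leaf is labeled by its center. We take $r_D$ large enough to reach all of $K$ from the root, and write $V_d(g,R)$ for the loss of a node with center $g$.

**Lemma 3.** *Let $K$ be convex and let $f:K\to[0,1]$ be convex. Then*
$$g\mapsto\inf\{f(g'):g'\in K,\ \|g'-g\|\le r\}$$
*is convex and $1/r$-Lipschitz on $K$.*

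*Proof.* The constraint is jointly convex in $(g,g')$, which gives convexity. Let $g'$ be feasible for $g$, and let $\|\tilde g-g\|=t$. Then $(rg'+t\tilde g)/(r+t)$ is feasible for $\tilde g$ and has value at most $f(g')+t/r$. □

Write $|\cdot|$ for the Euclidean norm. We use the standard guarantee for online gradient descent [13]. Let $C$ be compact, convex, and within distance $r$ of $g_1\in C$. Let $f_1,\dots,f_m$ be convex and $G$-Lipschitz, where $f_t$ may depend on the iterate $g_t$. Then
$$\frac1m\sum_t f_t(g_t)\le\min_C\frac1m\sum_t f_t+\frac{rG}{\sqrt m}. \tag{2}$$
If the $f_t$ are i.i.d., the average iterate minimizes their mean over $C$ to within $rG/\sqrt m$ in expectation.

### 3.2. Convex problems.

An *$m$-ary sample* from a level $d$ source consists of $m$ independent draws, $m$ independent draws from each of those, and so on. Only the $m^d$ examples and their grouping are observed.

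**Theorem 2.** *Let $K$ be compact, convex, and within Euclidean distance $\rho\ge1$ of one of its points. Let each $l(\cdot,z):K\to[0,1]$ be convex and 1-Lipschitz, and let $\epsilon\le1$. In the Euclidean ball carving with $r_d=\rho^{d/D}$:*

*(a) every node is $(m,\epsilon)$-learnable for $m\ge\rho^{2/D}/\epsilon^2$;*

*(b) at every node, regret $\epsilon$ can be achieved from an $m$-ary sample for $m\ge4D^2\rho^{2/D}/\epsilon^2$.*

*Proof.* (a) By Lemma 3 and induction, $V_{d-1}(\cdot,R')$ is convex and $1/r_{d-1}$-Lipschitz, where $r_0=1$. Apply (2) with $rG=r_d/r_{d-1}=\rho^{1/D}$.

(b) Let $\theta=2\rho^{1/D}/\sqrt m$, so that $D\theta\le\epsilon$. We construct a procedure which takes $g\in K$ and an $m$-ary sample from a level $d$ source $R$. It returns an affine function $a$ with two properties.

- (i) $a\le1$ on $K$, $a(g)\ge-d\theta$, and $|\nabla a|\le2/r_d$.
- (ii) $\mathbf E\,a(x)\le V_d(x,R)$ for every $x\in K$, and $\mathbf E\,a(g)\ge V_d(g,R)-d\theta$.

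At level 0, return a supporting affine function of the loss at $g$ with slope at most 1.

At level $d$, run gradient descent from $g$ on $C=\{x\in K:|x-g|\le r_d\}$. As the $t$th function, use the output $a_t$ of the level $d-1$ procedure on $g_t$ and the $t$th subsample. Let $\bar a$ and $\bar g$ be the averages of the $a_t$ and the $g_t$. For $x$ within distance $r_d$ of $K$, define
$$\psi(x)=\min\{\bar a(x'):x'\in K,\ |x'-x|\le r_d\}.$$
This function is convex and at most 1. Return a supporting affine function $a$ of $\psi$ at $g$.

By (2),
$$a(g)=\psi(g)\ge\frac1m\sum_t a_t(g_t)-\theta\ge-d\theta\ge-1.$$
Since $a\le1$ on the whole ball of radius $r_d$ about $g$, its slope is at most $2/r_d$. This proves (i).

Let $f=\mathbf E_{R'\sim R}V_{d-1}(\cdot,R')$. The $t$th subsample is independent of $g_t$, so induction gives $\mathbf E\,\bar a\le f$ on $K$. Hence $\mathbf E\,a(x)\le\mathbf E\,\psi(x)\le V_d(x,R)$. Induction and the convexity of $f$ also give
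$$\mathbf E\,a(g)\ge\frac1m\sum_t\mathbf E f(g_t)-d\theta\ge\mathbf E f(\bar g)-d\theta.$$
As $f(\bar g)\ge V_d(g,R)$, this proves (ii). The two bounds on $\mathbf E\,a(g)$ together show that the child with center $\bar g$ has regret at most $d\theta$. □

Suppose $K$ is the unit ball of any norm on $\mathbb R^n$ and the losses are 1-Lipschitz in that norm. By John's theorem, there are linear coordinates in which $K$ lies between the Euclidean balls of radii $1$ and $\sqrt n$. So we may take $\rho=\sqrt n$. The top choice then uses $\lceil4D^2n^{1/D}/\epsilon^2\rceil^D=O_{D,\epsilon}(n)$ examples in total.

### 3.3. Tables.

**Theorem 3.** *Let $H$ consist of all Boolean functions on $n$ inputs, and let $\epsilon\le 1$. Then $m_D(H,\epsilon)\le\lceil4b/\epsilon^2\rceil$, where $b=\max(n^{1/D},(8/\epsilon)^3)$.*

*Proof.* Use the ball carving of $\{0,1\}^n$ with the $\ell_1$ norm and $r_d=b^d$. Let $\tilde V_d$ be the loss in the corresponding carving of $[0,1]^n$, with base loss $|g_x-y|$. At Boolean centers, $\tilde V_d\le V_d$.

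*The relaxed problem.* By Lemma 3, $\tilde V_d$ is convex and $b^{-d}$-Lipschitz in $\ell_1$. It is also 1-Lipschitz in $\ell_\infty$, by induction. Indeed, if $g'$ is feasible for $g$, then clipping $\tilde g+g'-g$ to $[0,1]^n$ gives a point which is feasible for $\tilde g$ and within $\|\tilde g-g\|_\infty$ of $g'$ in $\ell_\infty$.

Wherever the gradient $s$ of $\tilde V_d$ exists, we therefore have $|s|^2\le\|s\|_1\|s\|_\infty\le b^{-d}$. So $\tilde V_d$ is $b^{-d/2}$-Lipschitz in $\ell_2$. The feasible set at level $d$ lies within Euclidean distance $b^{d/2}$ of the center. By (2), each relaxed stage has regret at most $\sqrt{b/m}$.

*Rounding.* Draw independent uniform thresholds $U_x\in[0,1]$. Round every vector with these same thresholds, $\hat g_x=\mathbf 1[U_x<g_x]$. With $e_d=2\sum_{i=1}^d b^{-i/3}$, we claim that
$$\mathbf E\,V_d(\hat g,R)\le\tilde V_d(g,R)+e_d\qquad\text{for all }g\in[0,1]^n.$$
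At level 0 this is an equality. At level $d$, let $g'$ be feasible for $g$. Put $\lambda=b^{-d/3}$ and $g''=(1-\lambda)g'+\lambda g$.

The distance $\|\hat g''-\hat g\|_1$ is a sum of independent bits with mean at most $(1-\lambda)b^d$. By Chebyshev's inequality, it exceeds $b^d$ with probability at most $\lambda^{-2}b^{-d}=\lambda$. Let $c=\hat g$ in that event and $c=\hat g''$ otherwise. Then $c$ is feasible for $\hat g$. Induction and convexity give
$$\mathbf E\,V_{d-1}(c,R')\le\tilde V_{d-1}(g'',R')+e_{d-1}+\lambda\le\tilde V_{d-1}(g',R')+e_d. \tag{3}$$
Averaging over $R'$ and taking the infimum over $g'$ proves the claim.

At a Boolean center $g$, the algorithm obtains $g'$ from the relaxed problem and returns $c$. By (3), its regret is at most $\sqrt{b/m}+4b^{-1/3}\le\epsilon$. □

### 3.4. Single features.

Let the inputs be strings of $2^n$ bits, and let $H$ consist of the hypotheses $x\mapsto x_i$. This space has VC dimension $n$. For $T\subseteq H$, let $P_T$ be the point mass on the indicator vector of $T$, with label 1. A node has loss 0 on $P_T$ if it meets $T$, and loss 1 otherwise.

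**Lemma 4.** *If $N$ is $(m,\epsilon)$-learnable with $\epsilon<3/8$, then some child has at least $2^{-30m}|N|$ elements.*

*Proof.* Put $s=32m8^m$ and $u=16ms$, so that $4u^2\le2^{30m}$. Let the largest child have $\delta|N|$ elements, and suppose for contradiction that $4\delta u^2\le1$. In particular $|N|\ge4u^2$.

*Step 1: some $U\subset N$ of size $u$ meets every child in fewer than $8m$ elements.* For an $m$-tuple $\mathbf h$ of hypotheses, run the algorithm on the corresponding singleton tasks. Let $C(\mathbf h)$ be the set of hypotheses which its output contains with probability at least $1/2$. Then $|C(\mathbf h)|\le2\delta|N|$.

Draw $U$ as a random list without repetition. Fix $m$ positions, holding $\mathbf h$, and $m+1$ other distinct positions. The latter all hold elements of $C(\mathbf h)$ with probability at most $(4\delta)^{m+1}$. Since $u^{2m+1}(4\delta)^{m+1}<1$, some $U$ has $|C(\mathbf h)\cap U|\le2m$ for all $\mathbf h\in U^m$.

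If a child contained $8m$ elements of this $U$, take $Q$ uniform on their singleton tasks. That child has loss 0, while the algorithm has expected loss at least $\frac34\cdot\frac12$. This is impossible.

*Step 2: for some $j<8m$, there are disjoint sets $Y_1,\dots,Y_s$ of size $j$, each inside a child, whose union meets every child in fewer than $2j$ elements.* Start with $j$ a power of two in $[4m,8m)$. Take a maximal disjoint family of $j$-subsets of $U$ which each lie in a child. If it has at least $s$ members, stop. Otherwise delete its members from $U$, halve $j$, and repeat.

Maximality preserves the property that each child has fewer than $2j$ remaining elements. Fewer than $16ms=u$ elements are deleted in all, whereas failing to stop at $j=1$ would delete everything. So the process stops.

*Step 3: hide one of these sets.* Choose $i^*$ uniformly. Let $Q$ present $P_T$, where $T$ contains one uniform element of $Y_{i^*}$. Independently for each other $i$, with probability $1/8$, $T$ also contains one uniform element of $Y_i$. A child containing $Y_{i^*}$ has loss 0. A child disjoint from $Y_{i^*}$ meets $T$ with probability at most $2j/(8j)$, so its loss is at least $3/4$.

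Compare with the distribution which treats $i^*$ like every other index. Under it, the output is independent of $i^*$ and meets $Y_{i^*}$ with probability at most $16m/s$. The likelihood ratio for $m$ tasks is at most $8^m$. So under $Q$ the probability is at most $1/2$, and the regret is at least $3/8$. □

**Theorem 4.** *For single features and $\epsilon<3/8$, we have $n/(30D)\le m_D(H,\epsilon)\le O(\lceil n/D\rceil/\epsilon^2)$.*

*Proof.* For the lower bound, apply Lemma 4 along a path from the root to a leaf. For the upper bound, use a tree with at most $2^{\lceil n/D\rceil}$ children per node and minimize the empirical loss. □

### 3.5. Comparison with previous work.

Learning a center shared by many tasks through online convex optimization is due to Denevi et al. [6] and Khodak et al. [7]. The first of these papers also extracts an approximate subgradient from the inner run, and Lan and Zhou [9] use such subgradients recursively in multistage programs. Theorem 2(b) follows that pattern.

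The additional observation here is Lemma 3. For a bounded loss, the Lipschitz constant of a stage shrinks with the radius left to later stages. The costs therefore telescope, and Theorem 3 carries this over to a discrete space where it matches Theorem 1.

## 4. Halfspaces

### 4.1. Model.

Let $H$ be the halfspaces $x\mapsto\mathrm{sign}\langle w,x\rangle$ in $\mathbb R^n$, with labels $\pm1$. Put $L=n-1$ and write $w=(w_0,\bar w)$. If $w_0>0$, the *point* of the halfspace is $\bar w/w_0\in\mathbb R^L$. Otherwise it has no point. A node *$\eta$-covers* $p$ if it contains a halfspace whose point is within distance $\eta$ of $p$.

Fix an arbitrary carving. Its nodes need have no geometric structure, so we measure them by counting on the grids $G(q,S)=\frac1q\{-S,\dots,S\}^L$. Let $T_k(N,\eta)$ be the set of tuples $(p_1,\dots,p_k)$ whose entries are all $\eta$-covered by a single child of $N$. Define
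$$\sigma_d(k)=\sup_{q\in\mathbb N}\ \limsup_{S\to\infty}\ \inf_{\eta>0}\ \sup_{N\text{ of level }d}\frac{|T_k(N,\eta)\cap G(q,S)^k|}{|G(q,S)|^k}.$$
If $\sigma_d(k)>0$, there are $q$, $\delta>0$, and arbitrarily large $S$ such that
$$\text{for every }\eta'>0,\text{ some level }d\text{ node }N\text{ has }\ |T_k(N,\eta')\cap G(q,S)^k|\ge\delta|G(q,S)|^k. \tag{4}$$

The proof goes to the level at which dense nodes split into sparse children. If those children can hold arbitrarily many unrelated points, then a few tasks say little about the next task. If they can hold only $k$ unrelated points, we make the choice of each point encode $\Omega(n)$ bits.

### 4.2. Mapping.

The *score* of a halfspace on a task is $1-2\,\mathrm{err}$. The score of a node is the supremum over its members, so regret is half the shortfall in expected score.

A *flat* is an affine subspace of $\mathbb R^L$, possibly empty. A *test* $\tau$ is a finitely supported distribution on flats, and $\tau(p)$ is the probability that the flat contains $p$. Tasks can imitate tests.

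**Lemma 5.** *Given finitely many tests, a finite set $Y\subset\mathbb R^L$, and $\eta,\kappa>0$, there are tasks $P_\tau$ and $\eta'>0$ with the following properties for each given $\tau$.*

*(a) A halfspace whose point is within $\eta'$ of $p\in Y$ scores at least $\tau(p)-\kappa$ on $P_\tau$.*

*(b) A halfspace with point $p$ scores at most $\kappa+\max_{|p'-p|\le\eta}\tau(p')$. A halfspace with no point scores at most $0$.*

*Proof.* See the appendix. □

We will need a test which scores well at exponentially many points and is worse by a constant everywhere outside a finite set. A code over the reals provides one.

**Lemma 6.** *There is an absolute constant $\gamma\in(0,1)$ such that, for all large $L$, there are a flat $W$ defined by integer equations and a set $I$ of at least $L/10$ coordinates with two properties. Distinct points of $W$ differ in more than $\gamma L$ coordinates. Every element of $\{0,1\}^I$ extends to a point of $W\cap\{0,1\}^L$.*

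*Proof.* See the appendix. □

From now on $L$ is large enough for Lemma 6. Let $F$ be the set of points of $W$ with at most $\gamma L$ coordinates outside $\{0,1\}$. Such a point is the only point of $W$ with its Boolean entries in those positions. So $F$ is finite. Its points are rational, being unique solutions of integer systems.

Put $\beta=\gamma/5$, $\alpha=(1-\beta)/2$, and $W_{i,c}=\{v\in W:v_i=c\}$. For an affine bijection $A$ of $\mathbb R^L$, a coordinate $t\in I$, and a bit $s$, define the test $\tau=\tau_{A,t,s}$ as follows. With probability $\beta$ it picks $A(W_{t,s})$. Otherwise it picks $A(W_{i,c})$ for a uniform coordinate $i$ and a uniform bit $c$. Then
$$\begin{aligned}
\tau(A(v))&=\alpha+\beta\,\mathbf 1[v_t=s]&&\text{if }v\in W\cap\{0,1\}^L,\\
\tau(A(v))&\le\alpha+\beta\,\mathbf 1[v_t=s]&&\text{if }v\in F,\\
\tau(A(v))&\le\alpha(1-\gamma)+\beta\le\alpha-\beta&&\text{if }v\notin F.
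\end{aligned} \tag{5}$$

With $k$ bijections $A^1,\dots,A^k$, these tests map ordinary agnostic learning into a single stage.

| agnostic learning | stage |
|---|---|
| input | a pair $(j,t)$ with $j\le k$ and $t\in I$ |
| labeled example $((j,t),s)$ | the task imitating $\tau_{A^j,t,s}$ |
| Boolean function | a child covering one point of each $A^j(F)$ |

### 4.3. Lower bound theorem.

**Lemma 7.** *Suppose $\sigma_d(k)>0$ and $\sigma_d(k+1)=0$. For every $m$, there is a level $d$ node at which every algorithm has worst case regret at least $\frac\beta{48}\min\big(1,\sqrt{k|I|/m}\big)$.*

*Proof.* Take $q$ and $\delta$ from (4), and write $G=G(q,S)$ and $G'=G(q,2S)$. Draw $k$ random affine maps
$$A^j(v)=a^j_0+\sum_{i=1}^Lv_i\,a^j_i,$$
where the $a^j_0\in G$ and the $a^j_i\in G'$ for $i\ge1$ are independent and uniform.

*Step 1: dense sets contain products of cubes.* Let $T\subseteq G^k$ have density at least $\delta$. We claim that, with probability at least some $\delta'=\delta'(\delta,k,L)>0$,
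$$(A^1(u^1),\dots,A^k(u^k))\in T\qquad\text{for all }u^1,\dots,u^k\in\{0,1\}^L. \tag{6}$$

To see this, let $Z\subseteq G\times\Omega$ have density $z$, with $\Omega$ finite. By Cauchy–Schwarz, there are at least $z^2|G|^2|\Omega|$ triples $(p,a,\omega)$ with both $(p,\omega)$ and $(p+a,\omega)$ in $Z$. These triples have density at least $2^{-L}z^2$ in $G\times G'\times\Omega$. Starting from $T$, apply this operation $L$ times to each of the $k$ base points, collecting all other variables in $\Omega$. The resulting set is exactly the event (6).

*Step 2: no child covers too much.* Call the maps *bad* for $(N,\eta)$ if one of them is singular, or if one child of $N$ $\eta$-covers $A^j(v)$ for $k+1$ distinct pairs $(j,v)$ with $v\in F$, using each $j$ at most twice.

The determinant has degree $L$, so singularity has probability at most $kL/(4S+1)$.

Since $F$ is finite and rational, there are integers $q'$ and $C$, depending only on $F$, such that every $A^j(v)$ with $v\in F$ lies in $G(qq',CS)$. Fix $k+1$ pairs as above. The corresponding tuple takes any one value with probability at most $|G|^{-(k+1)}$. Indeed, the maps are independent. For $v\ne v'$, the difference $A^j(v)-A^j(v')$ takes any one value with probability at most $1/|G'|$, and it does not involve $a^j_0$.

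Now $|G(qq',CS)|\le C^L|G|$, the number of choices of pairs does not depend on $S$, and $\sigma_d(k+1)=0$. So for every large $S$ there is an $\eta>0$ such that, for every level $d$ node $N$, the maps are bad for $(N,\eta)$ with probability less than $\delta'$.

*Step 3: fixing the instance.* Put $\theta=\frac13\min(1,\sqrt{k|I|/m})$ and $\kappa=\beta\theta/16$. Make the following choices in order.

- Choose a large $S$ satisfying (4), and take $\eta$ from Step 2.
- Apply Lemma 5 with $Y=G$ to the tests $\tau_{A,t,s}$ for all of the finitely many possible nonsingular maps $A$. This gives tasks and $\eta'$.
- Choose $N$ from (4) for this $\eta'$.
- By Steps 1 and 2, fix maps which satisfy (6) for $T=T_k(N,\eta')\cap G^k$ and are not bad for $(N,\eta)$.

*Step 4: children behave like Boolean functions.* Let $Q$ draw a triple $(j,t,s)$ from any distribution under which $j$ is uniform, and present the task imitating $\tau_{A^j,t,s}$. By Lemma 6, (6), (5), and Lemma 5(a), for every Boolean function $\phi(j,t)$ some child has expected score at least
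$$\alpha+\beta\Pr(\phi(j,t)=s)-\kappa. \tag{7}$$

Conversely, let $B$ be any child, and let $c_j$ be the number of points of $A^j(F)$ which it $\eta$-covers. By (5) and Lemma 5(b), its score on the task $(j,t,s)$ is at most $\alpha+\beta X+\kappa$, where
$$X=\begin{cases}-1&\text{if }c_j=0,\\ \mathbf 1[v_t=s]&\text{if }c_j=1\text{ and the covered point is }A^j(v),\\ 1&\text{if }c_j\ge2.\end{cases}$$
The maps are not bad, so $\sum_j\min(c_j,2)\le k$. Hence there are at least as many indices with $c_j=0$ as with $c_j\ge2$. Together these two cases contribute at most zero to $\mathbf E X$.

Define $\phi_B(j,t)=v_t$ when $c_j=1$ and $v_t\in\{0,1\}$, and $\phi_B(j,t)=0$ otherwise. This function does not depend on $Q$. The expected score of $B$ is at most
$$\alpha+\beta\Pr(\phi_B(j,t)=s)+\kappa. \tag{8}$$

*Step 5: the standard agnostic lower bound* (see [4]). Choose a Boolean function $\phi^*$ uniformly. Let $(j,t)$ be uniform, and let $s=\phi^*(j,t)$ with probability $(1+\theta)/2$. We may reveal the sampled triples to the algorithm.

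Flipping one value of $\phi^*$ changes the law of the $m$ triples by relative entropy at most $3m\theta^2/(k|I|)\le1/3$. By Pinsker's inequality, the total variation distance is less than $1/2$. So $\phi_{\hat B}$ differs from $\phi^*$ at each input with probability at least $1/4$.

By (7) and (8), the expected shortfall in score is at least $\beta\theta/4-2\kappa=\beta\theta/8$. The regret is at least $\beta\theta/16$. □

**Lemma 8.** *Let $d$ be the lowest level with $\sigma_d(1)>0$. If $\sigma_d(2m)>0$, there is a level $d$ node at which every algorithm has worst case regret at least $1/8$.*

*Proof.* Put $k=2m$ and take $q$ and $\delta$ from (4). For a large $S$ satisfying (4), there is an $\eta$ such that every level $d-1$ node $\eta$-covers at most a $\delta/8$ fraction of $G=G(q,S)$. For $d\ge2$, this follows from $\sigma_{d-1}(1)=0$. For $d=1$, a single halfspace covers at most one grid point when $\eta<1/(2q)$.

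Apply Lemma 5 with $Y=G$ and $\kappa=1/16$ to the tests consisting of a single point of $G$. Then choose $N$ from (4). Draw $(p_1,\dots,p_k)$ uniformly from $T_k(N,\eta')\cap G^k$. Let $Q$ pick a uniform index $j$ and present the task for $p_j$. Some child has expected score at least $1-\kappa$.

Consider a fresh index $j$. It was sampled with probability at most $1/2$. If the tuple were uniform on $G^k$, the probability that $j$ was not sampled and the output $\eta$-covers $p_j$ would be at most $\delta/8$. Under the actual distribution it is therefore at most $1/8$. By Lemma 5(b), the output has expected score at most $5/8+\kappa$. The shortfall is at least $1/4$. □

**Theorem 5.** *There are absolute constants $c,C,\epsilon_0,n_0>0$ such that, for halfspaces in $\mathbb R^n$ with $n\ge n_0$, every $\epsilon\le\epsilon_0$, and every depth $D$,*
$$c\,\frac n{\epsilon^2}\le m_D(H,\epsilon)\le C\,\frac n{\epsilon^2}.$$

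*Proof.* The upper bound is (1). For the lower bound, let $\epsilon_0<\beta/48$, and consider a carving whose nodes are all $(m,\epsilon)$-learnable.

The root contains every halfspace, so $\sigma_D(1)=1$. Let $d$ be the lowest level with $\sigma_d(1)>0$. Lemma 8 forces $\sigma_d(2m)=0$. Hence some $k\ge1$ has $\sigma_d(k)>0=\sigma_d(k+1)$. Lemma 7 then gives $m\ge(\beta/48)^2(n-1)/(10\epsilon^2)$. □

### 4.4. Comparison.

4.4.1. *Comparison with previous work.* The bounds of [1, 2, 5] concern a specified family of hypothesis spaces. Theorem 5 holds for all hierarchies of halfspaces at once, with a constant that does not decay with depth.

Three ingredients are borrowed. Step 1 of Lemma 7 is the counting form of Szemerédi's cube lemma [12]. The distance bound in Lemma 6 is the unique neighbor argument of Sipser and Spielman [11], used over the reals. Rewarding Boolean values through competing linear constraints is familiar from hardness proofs for maximum feasible subsystems [3].

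4.4.2. *Comparison with extremes.* Theorem 1 and (1) place every permissible Boolean space between $n^{1/D}$ and $n$. Tables and halfspaces attain the two ends, so neither general bound can be improved. Tables and single features have the same cardinality and the same VC dimension, yet they obey different laws. These two quantities therefore do not determine the benefit of staging.

## 5. Examples

### 5.1. Freezing one weight.

Let the top stage of a depth 2 carving of halfspaces choose only the ratio $w_1/w_0$. Its children are the sets $\{w:w_1=tw_0\}$ for real $t$, together with $\{w:w_0=0\}$. For small $\eta$, two grid points covered by one child must have the same first coordinate. So $\sigma_2(1)=1$ and $\sigma_2(2)=0$. By Lemma 7, choosing this one number takes $\Omega(n/\epsilon^2)$ tasks.

### 5.2. Boolean variables.

The Boolean functions of $k$ variables form a table with $n=2^k$ entries. A stage which freezes $v$ entries needs $\Omega(v)$ samples, because point mass tasks on those entries give an ordinary learning problem of VC dimension $v$. Reaching a constant number of samples per stage by freezing therefore takes $\Omega(2^k)$ stages. At constant accuracy, Theorem 3 does it with $k$ stages, and Theorem 1 shows that $\Omega(k)$ stages are necessary.

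### 5.3. Convex surrogates.

Consider linear predictors with weights in any unit norm ball, inputs in the dual ball, and half the hinge or absolute loss. Theorem 2 gives $\lceil n^{1/D}/\epsilon^2\rceil$ samples per stage, in contrast with Theorem 5.

The exponent is optimal over such problems. Take $[0,1]^n$ with loss $|g_x-y|$, which is a rescaling of the $\ell_\infty$ case. Apply Lemma 2 repeatedly with $J=\lfloor n^{1/D}\rfloor$. Since $\mu=0$ at the root and $\mu=1/2$ at a leaf, we get $D(\epsilon+m/J)\ge1/2$. So $m\ge J/(4D)$ whenever $\epsilon\le1/(4D)$.

## 6. Conclusion and Discussion

Depending on the hypothesis space, the best hierarchy can take a $D$th root of the sample complexity, divide it by $D$, or leave it unchanged. The entropy removed by a stage can greatly overstate its cost, as in the ball carving. The number of weights frozen by a stage can greatly understate it.

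These results measure the cost of making the choices in a hierarchy. Whether a hierarchy suits a particular environment of tasks is a separate matter. The ball carving suits environments in which closer relatives differ by smaller edits.

Three questions remain open. First, a carving uses only hypotheses from $H$. We do not know whether halfspaces can be staged after embedding them in a larger space. Second, Theorem 5 uses weights of unbounded precision. With $b$-bit weights, a binary tree of depth $nb$ makes every stage easy, and the tradeoff between depth and precision is undetermined. Third, our bounds for tables and single features are tight in $n$ and $D$, but we have not determined their dependence on $\epsilon$.

## Notation Appendix

- $N$, $B$: a node of a carving and one of its children.
- $P$, $Q$, $R$: a task, a distribution on tasks, and a source of any level.
- $V_d(N,R)$: the loss of a level $d$ node on a level $d$ source.
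- $m_D(H,\epsilon)$: the samples per stage under the best depth $D$ carving.
- $T_k(N,\eta)$: the $k$-tuples of points which one child of $N$ $\eta$-covers.
- $\sigma_d(k)$: the limiting grid density of these tuples at level $d$.
- $W$, $F$, $I$: the code, its nearly Boolean points, and its shattered coordinates.

## Proofs of the Mapping Lemmas

*Proof of Lemma 5.* Write a nonempty flat as $X=\{p:Mp=c\}$, where $M$ has orthonormal rows. Then $|Mp-c|=\mathrm{dist}(p,X)$. For $\Lambda>0$, define a task by drawing a uniform label $y$ and independent standard Gaussian vectors $\xi$ and $\zeta$, and setting
$$x=\big(y-\Lambda\langle\xi,c\rangle,\ \Lambda M^{\mathsf T}\xi\big)+\zeta/\Lambda.$$
For the empty flat, let $x$ be Gaussian and independent of $y$, so that all scores are zero. Let $P_\tau$ be the mixture of these tasks according to $\tau$. All inputs have densities, so tie breaking plays no role.

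For a nonempty flat, $\langle w,x\rangle$ equals $w_0y$ plus independent centered Gaussian noise. A halfspace with $w_0\le0$ therefore scores at most 0. A halfspace with point $p$ scores $2\Phi(1/\nu)-1$, where $\Phi$ is the Gaussian distribution function and
$$\nu^2=\Lambda^2\,\mathrm{dist}(p,X)^2+(1+|p|^2)/\Lambda^2.$$
This score lies between $0$ and $\min(1,1/\nu)$.

If finitely many flats have a common point, the distance to their intersection is at most a constant times the largest distance to one of them. If they have no common point, that largest distance is bounded away from zero. Both facts follow by stacking their equations into one linear system.

Our tests involve only finitely many flats. So there is an $\eta_0>0$ such that, for every $p$, the flats within $\eta_0$ of $p$ have a common point $p'$ within $\eta$ of $p$. Those flats contribute at most $\tau(p')$ to the score. The others contribute at most $1/(\Lambda\eta_0)$. This proves (b) for large $\Lambda$.

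For $p\in X$, the score on the task for $X$ tends to 1 as $\Lambda\to\infty$. So for large $\Lambda$, the score on $P_\tau$ at each $p\in Y$ is at least $\tau(p)-\kappa/2$. Fix such a $\Lambda$. Continuity in $p$ then supplies $\eta'$, which proves (a). □

*Proof of Lemma 6.* We use a random low density matrix in the manner of Gallager [8]. Let $r=\lceil L/20\rceil$. Form an $r\times L$ matrix $M$ with independent columns, each the sum of 8 independent uniformly chosen standard basis vectors.

For $4t\le r$, the probability that some $t$ columns touch at most $4t$ rows is at most
$$\binom Lt\binom r{4t}\Big(\frac{4t}r\Big)^{8t}\le\Big(e\,(80e)^4\,(t/L)^3\Big)^t.$$
For a small absolute constant $\gamma$, this is at most $3^{-t}$ whenever $1\le t\le\gamma L$. The sum over $t$ is less than 1. So we can fix an $M$ in which every set of $t$ columns, $1\le t\le\gamma L$, touches more than $4t$ rows.

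Such a set of columns has total weight $8t$, so some row is touched by exactly one of them. Hence $Mv\ne0$ for every nonzero real vector $v$ with at most $\gamma L$ nonzero coordinates.

Let the row sums of $M$ be $s_1,\dots,s_r$. For large $L$, the number of values of $Mu$ over $u\in\{0,1\}^L$ is at most
$$\prod_i(1+s_i)\le(1+8L/r)^r\le161^r\le2^{L/2}.$$
So for some integer vector $c$, the flat $W=\{v:Mv=c\}$ contains at least $2^{L/2}$ Boolean points. Since $(10e)^{L/10}<2^{L/2}$, Sauer's lemma shows that these points shatter a set $I$ of at least $L/10$ coordinates. □
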